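\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand\qedsymbol{$\blacksquare$}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\sbar}{\overline{\mathbf{s}}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\xib}{\bm{\xi}}
\newcommand{\tn}[1]{\|#1\|_{\star}}

\begin{document}

\title{A Short Convergence Proof for Federated Edge Learning With Massive Digital Over-the-Air Computation}
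\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massive digital over-the-air computation (MD-AirComp) lets edge devices aggregate vector-quantized model updates over a shared wireless channel. Qiao, Gao, Boloursaz Mashhadi, and G\"und\"uz gave a non-convex convergence bound for federated edge learning (FEEL) with this scheme. Their proof relies on three lemmas imported from the analysis of adaptive federated optimizers. This paper gives a short, self-contained proof of the same bound, with the same constants and a wider range of local learning rates. We measure all signals in one mean-square norm over the whole training run. In this norm, the accumulated quantization error and the local drift are each bounded by solving one linear inequality, and a single descent estimate completes the proof. We also state explicitly three conditions that the original proof uses but its theorem omits or misprints, and show that the bound can fail without any one of them.
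\end{abstract}

\section{Introduction}

In federated edge learning (FEEL), a base station (BS) trains a model by repeatedly averaging updates that devices compute from their own data \cite{FedAvg}. The uplink is the main bottleneck of this process. Massive digital over-the-air computation (MD-AirComp) \cite{MD} relieves it by letting all devices quantize with one codebook and transmit at once, so that the BS only has to estimate how often each codeword was chosen. Training is then perturbed in three ways: local models drift from the global one, quantization errors are carried from round to round, and the estimated counts are noisy. The main theorem of \cite{MD} bounds their joint effect and yields the rate $\mathcal{O}(1/\sqrt{T})$ in the number of rounds $T$. Our aim is to prove this theorem as simply as possible.

\subsection{Related Work}

The proof in \cite[Appendix B]{MD} follows the analysis of compressed adaptive methods in \cite{FedAMS}. It splits the decrease of the loss in each round into three terms and bounds them separately. The underlying estimates are imported: the local drift from \cite[Lemma 3]{FedAdam}, and the second moments of the update and of the accumulated error from \cite[Lemmas C.5 and C.7]{FedAMS}. For error-free links, the authors of \cite{FedEF} obtained a similar rate under a different condition on the averaged compressor. More recently, a step-ahead variant was analyzed in \cite{SAPEF} through drift, second-moment, and residual recursions. The blind extension of MD-AirComp in \cite{MDplus} comes with a bound on the computation error of one aggregation.

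Our proof builds on known ideas. Adding the accumulated error to the model to form a virtual iterate is standard for error feedback \cite{Stich,Karimireddy,EFframe}. So is treating a round of local training as one biased gradient step; see \cite[Sec. 3.1]{Wang} and \cite{Biased}. Bounding the summed squared drift in terms of itself appears in \cite{FedNova}, and the unsquared triangle inequality is applied to accumulated errors in, e.g., \cite[Lemma 3]{Bystrov}. Closing inequalities between norms of entire sequences is the small-gain method of control theory, used for decentralized optimization in \cite{DIGing}. What we add is to run the whole argument in one Hilbert space, where both the small-gain step and orthogonal projection are available.

\subsection{Contributions}

This paper makes two contributions.
\begin{itemize}
\item {\bf A short and self-contained proof:} We prove the bound of \cite[Theorem 1]{MD} using only smoothness and elementary facts about inner products. The accumulated-error lemma and the drift lemma each reduce to an inequality of the form $x\le a+cx$ with $c<1$, so neither recursion is unrolled. The second-moment lemma is not needed, and the remaining descent estimate is a single chain of inequalities.

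\item {\bf Explicit hypotheses:} The proof in \cite{MD} treats the aggregation error as centered, matches the codebook power to the signal power, and uses a learning-rate condition that differs from the printed one. We use the first two and a weaker form of the third. Scalar examples show that none of the three can simply be dropped.
\end{itemize}

\textit{Notation}: We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $[K]=\{1,\dots,K\}$. The indices $t\in[T]$, $k\in[K]$, and $j\in\{0,\dots,T_l-1\}$ refer to rounds, devices, and local steps. $\EE_t$ is the expectation conditioned on everything that happened before round $t$.

\section{System Model}

As in \cite[Theorem 1]{MD}, all $K$ devices take part in every round. They minimize $f(\wb)=\frac1K\sum_k F_k(\wb)$ over $\wb\in\RR^W$, starting from $\wb^1=\wb^0$. Let $f_0=f(\wb^0)$ and $f_*=\inf f>-\infty$.

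In round $t$, device $k$ sets $\wb_{k,0}^t=\wb^t$ and takes $T_l$ steps
\begin{align}\label{eq:local}
\wb_{k,j+1}^t=\wb_{k,j}^t-\eta_l\,\gb_{k,j}^t,
\end{align}
where $\gb_{k,j}^t$ is an unbiased stochastic gradient of $F_k$ at $\wb_{k,j}^t$, computed from a fresh independent sample. The update $\Delta_k^t=\wb_{k,T_l}^t-\wb^t$ is quantized with error accumulation:
\begin{align}\label{eq:EF}
\sbar_k^t=\Delta_k^t+\eb_k^t,\quad \sv_k^t=\cC(\sbar_k^t),\quad \eb_k^{t+1}=\sbar_k^t-\sv_k^t,
\end{align}
where $\eb_k^1=\mathbf{0}$. The averages of these vectors over the devices are denoted by $\Delta^t$, $\sbar^t$, $\sv^t$, and $\eb^t$.

The quantizer $\cC$ cuts its input into $D=W/Q$ blocks and replaces each by a column of the current codebook $\Ub^t\in\RR^{Q\times N}$. Let $\xb_d^t\in\RR^N$ count how many devices choose each codeword in block $d$, so that block $d$ of $\sv^t$ is $\Ub^t\xb_d^t/K$. The BS obtains estimates $\widehat{\xb}_d^t$ by approximate message passing (AMP) and uses them in place of the true counts. Hence,
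\begin{align}\label{eq:global}
\wb^{t+1}=\wb^t+\eta(\sv^t+\mb^t),
\end{align}
where block $d$ of the aggregation error $\mb^t$ is $\Ub^t(\widehat{\xb}_d^t-\xb_d^t)/K$.

\section{Convergence Analysis}

We begin with the hypotheses, numbered as in \cite{MD}.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_k$ is $\Lb$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{as:G}
All stochastic gradients have norm at most $G$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
At every $\wb$, each stochastic gradient has mean squared error at most $\sigma_l^2$, and $\frac1K\sum_k\|\nabla F_k(\wb)-\nabla f(\wb)\|^2\le\sigma_g^2$.
\end{assumption}

\begin{assumption}[Biased Quantizer]\label{as:quant}
There are $q\in[0,1)$ and $\gamma\ge0$ such that, in every round,
\begin{align}
\|\cC(\yb)-\yb\|\le q\|\yb\|,\qquad \|\cC(\sbar^t)-\sv^t\|\le\gamma\|\Delta^t\|,
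\end{align}
where $\yb$ is any of $\sbar_1^t,\dots,\sbar_K^t,\sbar^t$.
\end{assumption}

In \cite{MD}, the first inequality is imposed on all blocks in $\RR^Q$, which implies the form above. The value $q=1$ makes the constants below infinite and is therefore left out.

\begin{assumption}[AMP Estimation]\label{as:amp}
For all $t$ and $d$, we have $\EE[\|\widehat{\xb}_d^t-\xb_d^t\|^2\mid\Ub^t]\le N\sigma_n^2$. Moreover,
\begin{align}
\EE_t\,\mb^t&=\mathbf{0},\label{eq:center}\\
\EE\|\Ub^t\|^2&\le\tfrac{N}{D}\max\nolimits_k\EE\|\sbar_k^t\|^2.\label{eq:power}
\end{align}
\end{assumption}

Conditions \eqref{eq:center} and \eqref{eq:power} are not in the list of assumptions of \cite{MD}, but enter in its Appendix B. There, the first display discards $\EE\langle\nabla f(\wb^t+\eta\eb^t),\mb^t\rangle$, and the vanishing of this term is all that we need from \eqref{eq:center}. The same proof later substitutes $N\|\sbar_k^t\|^2/D$ for $\|\Ub^t\|^2$, and \eqref{eq:power} is the one-sided, averaged form of that substitution.

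\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:amp} hold, and put $C_0=\frac{2(1+q^2)^2}{(1-q^2)^2}$ and $C_1=\frac{2(q+\gamma)^2}{(1-q^2)^2}$. If
\begin{align}\label{eq:rates}
\eta_l\le\min\left\{\frac{1}{3T_l\Lb},\ \frac{1}{\eta\Lb T_l(3+2C_1)}\right\},
\end{align}
then
\begin{align}\label{eq:main}
\min_{t\in[T]}\EE\|\nabla f(\wb^t)\|^2\le4\left[\frac{f_0-f_*}{\eta\eta_lT_lT}+\Xi+\Psi\right],
\end{align}
where
\begin{align*}
\Xi&=\Big(\frac32+C_1\Big)\frac{\eta\eta_l\Lb\sigma_l^2}{K}+\frac{5\eta_l^2T_l\Lb^2}{2}(\sigma_l^2+6T_l\sigma_g^2),\\
\Psi&=\frac{\eta\eta_l\Lb C_0T_lG^2N^2\sigma_n^2}{K^2}.
\end{align*}
The same bound holds for the average over $t\in[T]$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}\label{rem:rates}
The bound \eqref{eq:main} is exactly that of \cite[Theorem 1]{MD}. The first entry of the minimum in \eqref{eq:rates} is printed there as $1/(8K\Lb)$, whereas the proof uses $1/(8T_l\Lb)$. This appears to be a misprint, since $K$ denotes the number of local steps in \cite{FedAMS}. Our condition is weaker than the one used in that proof. It also follows from the printed conditions whenever $\eta\ge1$ or $T_l\le8K/3$.
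\end{remark}

\begin{remark}
The last step in \cite[Appendix B]{MD} uses
\begin{align*}
\EE\|\Delta^t\|^2\le\frac{T_l\eta_l^2\sigma_l^2}{K}+\frac{\eta_l^2}{K^2}\EE\Big\|\sum\nolimits_{k,j}\nabla F_k(\wb_{k,j}^t)\Big\|^2.
\end{align*}
This can fail, because later local gradients depend on earlier noise. For $K=1$, $T_l=2$, $w^t=0$, $F_1(w)=-w^2/2$ near $0$, and gradient noise $\pm\sigma_l$, the left side exceeds the right by $2\eta_l^3\sigma_l^2$. Our proof instead splits the update at its conditional mean, where orthogonality is automatic.
\end{remark}

Substituting the learning rates of \cite[Corollary 1]{MD} into Theorem \ref{thm:main} recovers the rate stated there.

\begin{corollary}
If $\eta=\Theta(\sqrt K)$ and $\eta_l=\Theta(1/(T_l\sqrt T))$, then \eqref{eq:rates} holds for large $T$, and $\min_{t\in[T]}\EE\|\nabla f(\wb^t)\|^2=\mathcal{O}(1/\sqrt T)$.
\end{corollary}

Finally, the conditions that we took from the proof in \cite{MD}, rather than from its statement, cannot be omitted.

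\begin{prop}\label{prop:needed}
The bound \eqref{eq:main} is false in general after any one of the following changes: (i) \eqref{eq:center} is dropped; (ii) \eqref{eq:power} is dropped; (iii) $1/(3T_l\Lb)$ in \eqref{eq:rates} is replaced by $1/(8K\Lb)$.
\end{prop}

\begin{proof}
See Appendix \ref{app:needed}.
\end{proof}

\section{Conclusions}

We have given a short proof of the convergence bound for MD-AirComp-based FEEL. Once signals are measured over the whole training run, error accumulation and local drift are each controlled by one linear inequality, and no external lemma is required. As in \cite{MD}, the behavior of the detector and the codebook is a hypothesis of the theorem. Establishing Assumption \ref{as:amp}, or a substitute that allows bias, for a concrete AMP receiver remains a separate problem.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For families of random vectors indexed by $(t,k,j)$, define
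\begin{align*}
\langle\xb,\yb\rangle_\star=\frac{1}{TKT_l}\sum_{t,k,j}\EE\langle\xb_{k,j}^t,\yb_{k,j}^t\rangle,\qquad\tn{\xb}^2=\langle\xb,\xb\rangle_\star.
\end{align*}
A family indexed by $t$ alone is regarded as constant in $(k,j)$. Averaging over $(k,j)$ and applying $\EE_t$ are both orthogonal projections for this inner product.

Let $\hb^t=\nabla f(\wb^t)$, so that our goal is to bound $\tn{\hb}^2$. Let $\gb^t$ be the average of $\gb_{k,j}^t$ over $(k,j)$, and put
\begin{gather*}
\alpha=\eta\eta_lT_l,\qquad\delta=\frac{f_0-f_*}{\alpha T},\qquad\rho=\frac{q+\gamma}{1-q},\\
\lambda=\eta_lT_l\Lb\le\tfrac13,\qquad\theta=\alpha\Lb(3+2C_1)\le1.
\end{gather*}
Then $\eta\Delta^t=-\alpha\gb^t$. Since $(1+q)^2\le2(1+q^2)\le4$, we have $(1-q)^{-2}\le C_0$ and $\rho^2\le2C_1$. Write
\begin{align}\label{eq:split}
\gb_{k,j}^t=\nabla F_k(\wb^t)+\xib_{k,j}^t+\bb_{k,j}^t,
\end{align}
where $\bb_{k,j}^t=\nabla F_k(\wb_{k,j}^t)-\nabla F_k(\wb^t)$ is the drift. The sampling noises $\xib_{k,j}^t$ are martingale differences. Under $\EE_t$, they are therefore centered and mutually orthogonal, with second moments at most $\sigma_l^2$.

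\textbf{Bounding $\mb$:} We have $\|\Delta_k^t\|\le\eta_lT_lG$ and $\|\eb_k^{t+1}\|\le q\|\sbar_k^t\|$, so $\|\sbar_k^t\|\le\eta_lT_lG/(1-q)$ by induction. Assumption \ref{as:amp} then gives
\begin{align}\label{eq:m}
\tn{\mb}^2\le\frac{DN\sigma_n^2}{K^2}\cdot\frac{N}{D}\,C_0(\eta_lT_lG)^2=\frac{\alpha\Psi}{\eta^2\Lb}.
\end{align}
The families $\eb$, $\gb$, and $\bb$ are bounded, so all norms below are finite.

\textbf{Bounding $\eb$:} By \eqref{eq:EF} and Assumption \ref{as:quant},
\begin{align*}
\|\eb^{t+1}\|=\|\sbar^t-\sv^t\|\le q\|\Delta^t+\eb^t\|+\gamma\|\Delta^t\|.
\end{align*}
As $\eb^1=\mathbf{0}$, the norm of $(\eb^t)_{t\in[T]}$ is at most that of $(\eb^{t+1})_{t\in[T]}$. Hence $\tn{\eb}\le q\tn{\eb}+(q+\gamma)\tn{\Delta}$, that is,
\begin{align}\label{eq:e}
\eta\tn{\eb}\le\alpha\rho\tn{\gb}.
\end{align}

\textbf{Bounding $\bb$:} By smoothness, \eqref{eq:local}, and \eqref{eq:split},
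\begin{align*}
\frac{\|\bb_{k,j}^t\|}{\eta_l\Lb}\le\Big\|j\nabla F_k(\wb^t)+\sum_{i<j}\xib_{k,i}^t\Big\|+\Big\|\sum_{i<j}\bb_{k,i}^t\Big\|.
\end{align*}
Put $R^2=\tn{\hb}^2+\sigma_g^2+\sigma_l^2/T_l$. Averaged over $(t,k)$, the first term on the right has second moment at most $j^2(\tn{\hb}^2+\sigma_g^2)+j\sigma_l^2\le jT_lR^2$, by orthogonality and Assumption \ref{as:var}. For the second term, the Cauchy--Schwarz inequality gives $jT_l\tn{\bb}^2$. The mean of $j$ is below $T_l/2$, so $\tn{\bb}\le\frac{\lambda}{\sqrt2}(R+\tn{\bb})$. Since $\lambda\le\frac13$,
\begin{align}\label{eq:b}
\tn{\bb}^2\le\frac{\lambda^2R^2}{(\sqrt2-\lambda)^2}\le\frac{9}{10}\lambda^2R^2.
\end{align}

\textbf{Combining the bounds:} The virtual iterate $\zb^t=\wb^t+\eta\eb^t$ satisfies $\zb^1=\wb^0$ and $\zb^{t+1}-\zb^t=\eta\mb^t-\alpha\gb^t$. By smoothness,
\begin{align*}
f(\zb^{t+1})-f(\zb^t)\le{}&\langle\nabla f(\zb^t),\eta\mb^t-\alpha\gb^t\rangle\\
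&+\Lb\alpha^2\|\gb^t\|^2+\Lb\eta^2\|\mb^t\|^2.
\end{align*}
Let $\vb^t=\EE_t\,\gb^t$, and note that $\zb^t$ is determined before round $t$. Sum over $t$, take expectations, and divide by $\alpha T$. By \eqref{eq:center} and \eqref{eq:m}, this gives $\langle\nabla f(\zb),\vb\rangle_\star\le\delta+\Psi+\alpha\Lb\tn{\gb}^2$. By \eqref{eq:e}, $\tn{\nabla f(\zb)-\hb}\le\alpha\Lb\rho\tn{\gb}$. Therefore,
\begin{align}\label{eq:descent}
&\langle\hb,\vb\rangle_\star-\delta-\Psi\le\alpha\Lb\big(\tn{\gb}^2+\rho\tn{\gb}\tn{\vb}\big)\notag\\
&\qquad\overset{(a)}{\le}\alpha\Lb\big[(1+\rho)\tn{\vb}^2+(1+\tfrac{\rho}{2})\tn{\gb-\vb}^2\big]\notag\\
&\qquad\overset{(b)}{\le}\tfrac12\tn{\vb}^2+\tfrac25\theta\tn{\gb-\vb}^2.
\end{align}
Here (a) uses $2xy\le x^2+y^2$ and $\tn{\gb}^2=\tn{\vb}^2+\tn{\gb-\vb}^2$. Step (b) uses $\alpha\Lb(3+\rho^2)\le\theta\le1$, together with $1+\rho\le\frac12(3+\rho^2)$ and $1+\frac\rho2\le\frac25(3+\rho^2)$, which hold for all real $\rho$.

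By \eqref{eq:split}, $\gb-\hb$ is the average of $\xib+\bb$ over $(k,j)$. The averaged noise has norm at most $\sigma_l/\sqrt{KT_l}$ and vanishes under $\EE_t$. Since $\EE_t$ is an orthogonal projection that fixes $\hb$,
\begin{gather*}
\tn{\vb-\hb}\le\tn{\bb},\\
\tn{\gb-\vb}\le\tn{\gb-\hb}\le\frac{\sigma_l}{\sqrt{KT_l}}+\tn{\bb}.
\end{gather*}
Now insert $2\langle\hb,\vb\rangle_\star-\tn{\vb}^2=\tn{\hb}^2-\tn{\vb-\hb}^2$ into \eqref{eq:descent}, and use $\frac45(x+y)^2\le x^2+4y^2$ to obtain
\begin{align*}
\tn{\hb}^2\le2(\delta+\Psi)+\frac{\theta\sigma_l^2}{KT_l}+5\tn{\bb}^2.
\end{align*}
By \eqref{eq:b}, $5\tn{\bb}^2\le\frac12\tn{\hb}^2+\frac92\lambda^2(\sigma_g^2+\sigma_l^2/T_l)$. Thus,
\begin{align*}
\tn{\hb}^2\le4\Big[\delta+\Psi+\frac{\theta\sigma_l^2}{2KT_l}+\frac94\eta_l^2T_l\Lb^2(\sigma_l^2+T_l\sigma_g^2)\Big].
\end{align*}
The third term in the bracket equals the first term of $\Xi$, and the fourth is at most the second term of $\Xi$. As $\tn{\hb}^2=\frac1T\sum_t\EE\|\nabla f(\wb^t)\|^2$, the theorem follows.\hfill$\blacksquare$

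\subsection{Proof of Proposition \ref{prop:needed}}\label{app:needed}

Take $K=W=Q=1$, $f(w)=\sqrt{1+w^2}$, $w^0=1$, and exact gradients. Then $\Lb=G=1$, $\sigma_l=\sigma_g=0$, and $f'(w)^2\ge\frac12$ for $|w|\ge1$. Let $N=2$ and $\Ub^t=[\,\overline{s}^{\,t},u\,]$, with true counts $(1,0)$. Quantization is exact, so $q=\gamma=0$. In cases (i) and (ii), take $\eta=T_l=1$ and $\eta_l=T^{-1/2}$, so that the right side of \eqref{eq:main} tends to $0$ as $T\to\infty$.

(i) Let $u=0$, and let the detector always return $(0,1)$, so that $\sigma_n^2=1$. Only \eqref{eq:center} fails. The model never moves, and the left side of \eqref{eq:main} equals $\frac12$.

(ii) Let $u=1$, and let the detector return $(1,\pm1)$ with independent fair signs, so that $\sigma_n^2=\frac12$. Only \eqref{eq:power} fails. Given the past, $w^{t+1}=c\pm1$ for some $c$, so $|w^{t+1}|\ge1$ with probability at least $\frac12$. The left side of \eqref{eq:main} is at least $\frac14$.

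(iii) Let $u=\sigma_n=0$, $\eta_l=\frac18$, $\eta=8/(3T_l)$, and $T=12$. All assumptions and the modified condition hold, and the right side of \eqref{eq:main} equals $\sqrt2-1$. Local steps move a positive $w$ toward $0$ without crossing it, so $(1-\eta)w^t\le w^{t+1}\le w^t$ for $T_l\ge3$. As $T_l\to\infty$, the left side tends to $\frac12>\sqrt2-1$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{FedAvg}
H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{MD}
L. Qiao, Z. Gao, M. Boloursaz Mashhadi, and D. G\"und\"uz, ``Massive digital over-the-air computation for communication-efficient federated edge learning,'' arXiv:2405.15969, 2024.

\bibitem{FedAMS}
Y. Wang, L. Lin, and J. Chen, ``Communication-efficient adaptive federated learning,'' in \emph{Proc. ICML}, 2022, arXiv:2205.02719.

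\bibitem{FedAdam}
S. J. Reddi \emph{et al.}, ``Adaptive federated optimization,'' in \emph{Proc. ICLR}, 2021.

\bibitem{FedEF}
X. Li and P. Li, ``Analysis of error feedback in federated non-convex optimization with biased compression,'' arXiv:2211.14292, 2022.

\bibitem{SAPEF}
D. K. Redie, R. Arablouei, and S. Werner, ``SA-PEF: Step-ahead partial error feedback for efficient federated learning,'' arXiv:2601.20738, 2026.

\bibitem{MDplus}
L. Qiao \emph{et al.}, ``MD-AirComp+: Adaptive quantization for blind massive digital over-the-air computation,'' arXiv:2602.18332, 2026.

\bibitem{Stich}
S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{Karimireddy}
S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.

\bibitem{EFframe}
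S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.

\bibitem{Wang}
J. Wang, R. Das, G. Joshi, S. Kale, Z. Xu, and T. Zhang, ``On the unreasonable effectiveness of federated averaging with heterogeneous data,'' arXiv:2206.04723, 2022.

\bibitem{Biased}
A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{FedNova}
J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{Bystrov}
D. Bystrov, G. Chirkov, D. Medyakov, D. Bylinkin, and A. Beznosikov, ``Bridging compressed communication and local steps via spectral method in federated learning,'' arXiv:2610.23434, 2026.

\bibitem{DIGing}
A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, 2017, arXiv:1607.03218.

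\end{thebibliography}

\end{document}
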